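\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\calclayout

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\gs}{{\gamma^*}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\lup}{\bar{\lambda}}
\newcommand{\llo}{\underline{\lambda}}

\begin{document}

\title[Model selection rates via fractional moments]{A short proof of model selection rates for approximate Laplace approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rossell, Abril and Bhattacharya gave $L_1$ rates at which posterior probabilities based on the approximate Laplace approximation (ALA) concentrate on an optimal model, in high-dimensional regression with sub-Gaussian errors. We derive these rates from one Gaussian integral and elementary sums. The integral bounds a fractional moment of the posterior odds, and gives a finite-sample inequality for all models, nested or not. It also removes a logarithmic factor from the rate for overfitted models, and another from the exponent for the remaining models. The original statement is false in certain regimes, which involve growing or unequal group sizes or over-dispersion. We prove it with the corresponding corrections, and show by counterexamples that none of them can be dropped. For groups of a common fixed size, including ordinary variable selection, the hypotheses are the original ones.
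\end{abstract}

\maketitle

A posterior distribution on models is useful for structural learning when it concentrates on the right model. In high dimensions this is delicate to prove, since one needs bounds that can be added over a rapidly growing model space. \citet{rab}, henceforth RAB, obtained such bounds for the ALA, a fast substitute for the integrated likelihood. Their main result, Theorem 4, controls the expected posterior probability of the models that strictly contain the optimal $\gs$, and of those that fail to contain it. Its proof integrates tail probabilities of Bayes factors. It relies on four lemmas and two propositions on sub-Gaussian quadratic forms, a theorem on pairwise comparisons, and asymptotic evaluations of combinatorial sums.

This paper gives a proof that uses no tail probabilities. Let $O_\gamma$ be the posterior odds of a model $\gamma$ against $\gs$. For any $\alpha \in (0,1]$,
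\begin{align}
\tp(\gamma \mid y) \leq \min\{1, O_\gamma\} \leq O_\gamma^\alpha .
\label{eq:idea}
\end{align}
Up to constants, $\log O_\gamma$ is a convex quadratic in the errors plus a concave one. We write the exponential of the first as a Gaussian average, and bound the second by a tangent plane. The exponent is then linear in the errors, so the definition of sub-Gaussianity applies directly. The resulting bound on $E(O_\gamma^\alpha)$ is explicit and holds for finite $n$, hence it can be added over models with no uniformity argument. Over-dispersion only affects the choice of $\alpha$.

We stress that RAB's theorem cannot be proved exactly as printed. Apart from misprints that are resolved by their own proof, it needs three corrections. The bound for overfitted models can fail when group sizes grow. Consistency itself can fail when group sizes are unequal or growing. Finally, under over-dispersion an exponent $b$ cannot always be taken close to 1. We give a counterexample in each case.

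The tail integration method is due to \citet{rossell}. It is also used for sub-Gaussian errors by \citet{local}, and \citet{rognon} build on it to study $\ell_0$ penalties. The closest work to our argument is that on empirical priors \citep{martin,fang}, where one takes expectations of posterior odds under Gaussian errors. There a fractional power of the likelihood is part of the method, whereas our $\alpha$ appears only in the proof. Inequality \eqref{eq:idea} is the classical device of \citet{chernoff} and \citet{gallager}. The Gaussian average is taken from \citet{hsu}, and comparing two models through their union follows \citet{rossell} and RAB. What we add is a combination of these tools that treats both quadratic terms in one integral, with no independence assumption. The proofs use none of the results in these papers.

Section \ref{sec:setting} sets the notation. Section \ref{sec:theory} states the results and compares them with RAB's, Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:discussion} offers final remarks. The theorems are proved in the supplementary material. References to RAB follow the numbering in arXiv:2012.07429.

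\section{Likelihood and prior}\label{sec:setting}

The outcome $y \in \mathbb{R}^n$ is modelled by an exponential family regression with canonical link, cumulant function $\psi$ and known dispersion $\phi$. The $n \times p$ design matrix $Z$ is non-random, and its columns form $J$ groups of sizes $p_1,\ldots,p_J$. A model is a subset $\gamma \subseteq \{1,\ldots,J\}$. It has $|\gamma|$ groups, $p_\gamma=\sum_{j \in \gamma} p_j$ parameters and design matrix $Z_\gamma$, and $H_\gamma$ is the orthogonal projection onto the column span of $Z_\gamma$. Put
$$
\ty_i= \frac{y_i - \psi'(0)}{\psi''(0)}, \qquad \tau= \frac{\phi}{\psi''(0)}, \qquad \tilde{\beta}_\gamma= (Z_\gamma^T Z_\gamma)^{-1} Z_\gamma^T \ty .
$$
Up to a factor common to all models, the ALA at $\beta=0$ is defined as
$$
\tp(y \mid \gamma) \propto p(\tilde{\beta}_\gamma \mid \gamma) \, (2\pi\tau)^{p_\gamma/2} \, |Z_\gamma^T Z_\gamma|^{-1/2} \exp\{ \|H_\gamma \ty\|^2/(2\tau) \}.
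$$
We take Zellner's prior $\beta_\gamma \sim N(0, G\tau (Z_\gamma^T Z_\gamma)^{-1})$, where $G$ is RAB's $n g_L$. Substituting its density, the ALA posterior probabilities are
\begin{align}
\tp(\gamma \mid y) \propto p(\gamma) \, G^{-p_\gamma/2} \exp\left\{ \frac{1-1/G}{2\tau} \|H_\gamma \ty\|^2 \right\}.
\label{eq:post}
\end{align}

Let $\Gamma$ be the set of allowed models. They have at most $\bar{J}$ groups, and may be subject to any further constraints, such as hierarchical ones. For some $c \geq 0$, the model prior is
\begin{align}
p(\gamma) \propto p^{-c|\gamma|} \binom{J}{|\gamma|}^{-1}, \qquad \gamma \in \Gamma.
\label{eq:prior}
\end{align}

\section{Theory}\label{sec:theory}

Expectations are under the data-generating distribution, which need not belong to the assumed family. Let $\gs \in \Gamma$ be the ALA-optimal model (RAB's $\tilde{\gamma}^*$), $s=|\gs|$, and $\mu=Z_\gs \tilde{\beta}^*_\gs$ the optimal linear predictor of $\ty$. All that we use about $\mu$, besides (D1) below, is that $H_\gs \mu=\mu$. The signal missed by model $\gamma$ is
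$$
\lambda_\gamma= \|(I-H_\gamma)\mu\|^2 .
$$
We keep RAB's labels for their conditions. Their (D3) is not a hypothesis of their Theorem 4, and we do not use it.
\begin{enumerate}[leftmargin=*,label=(D\arabic*)]
\item The error $\varepsilon=\ty-\mu$ satisfies $E(e^{w^T\varepsilon}) \leq e^{\sigma^2\|w\|^2/2}$ for all $w \in \mathbb{R}^n$.
\item $Z_\gamma^T Z_\gamma$ is invertible for all $\gamma \in \Gamma$.
\end{enumerate}

\subsection{Individual models}

The first result says that a model pays for its prior odds and dimension at a power $\alpha$, pays exponentially for the signal it misses, and gains a constant factor per spurious parameter. One can take $\alpha=1$ under under-dispersion ($\tau>\sigma^2$), and any $\alpha<\tau/\sigma^2$ otherwise.

\begin{thm}\label{thm:single}
Assume (D1)--(D2) and $G \geq 2$. Let $\alpha \in (0,1]$ satisfy $\alpha\sigma^2<\tau$, and put $K=(1-\alpha\sigma^2/\tau)^{-1/2}$ and $\kappa=\alpha/(4\tau K^2)$. For every $\gamma \in \Gamma$,
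$$
E[\tp(\gamma \mid y)] \leq
\left( \frac{p(\gamma)}{p(\gs)} \, G^{-(p_\gamma-p_\gs)/2} \right)^{\alpha} K^{p_{\gamma \setminus \gs}} \, e^{-\kappa\lambda_\gamma}.
$$
\end{thm}

\subsection{High-dimensional problems}

Now $\tau$ and $\sigma^2$ are fixed, the other quantities may depend on $n$, and $G \rightarrow \infty$ as in RAB. We write $a_n \ll b_n$ if, for every $\eta>0$, $a_n \leq \eta b_n$ for all large $n$. The wrong models are split into
$$
S=\{\gamma \in \Gamma: \gamma \supsetneq \gs\}, \qquad S^c=\{\gamma \in \Gamma: \gamma \not\supseteq \gs\}.
$$
Let $q=\min_{j \notin \gs} p_j$, where at least one group is assumed spurious, and $q'=\max_j p_j$. With the convention $\min \emptyset=\infty$, define
$$
R=p^c G^{q/2}, \qquad
\lup= \min_{\gamma \in S^c,\, |\gamma|>s} \lambda_\gamma, \qquad
\llo= \min_{\gamma \in S^c,\, |\gamma| \leq s} \frac{\lambda_\gamma}{\max\{s-|\gamma|,1\}} .
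$$

Condition (D4) below is RAB's. Condition (D5) is new. It concerns models that save parameters by exchanging active groups for smaller spurious ones, the saving being measured by
$$
u_\gamma= \max\{ p_\gs - p_\gamma + q(|\gamma|-s), \, 0 \}.
$$
\begin{enumerate}[leftmargin=*,label=(D\arabic*)]
\setcounter{enumi}{3}
\item With $a=1$ if $\tau>\sigma^2$, and a fixed $a \in (0,\tau/\sigma^2)$ otherwise,
\begin{align}
(s+1)(\bar{J}-s) &\ll p^{a-1} R^a, \label{eq:d4a} \\
(s+2)\log J &\ll \lup + \log R, \label{eq:d4b} \\
(q'/2) \log G + c\log p + (s+1)\log J &\ll \llo. \label{eq:d4c}
\end{align}
\item For every $\eta>0$ there is a constant $C \geq 0$ such that, for all large $n$ and all $\gamma \in S^c$,
$$
u_\gamma \log G + p_{\gs \setminus \gamma} \leq \eta\lambda_\gamma + Cs .
$$
\end{enumerate}

Condition (D5) is automatic for groups of a common bounded size, since then $u_\gamma=0$ and $p_{\gs \setminus \gamma} \leq qs$. For arbitrary sizes $u_\gamma \leq p_{\gs \setminus \gamma}$, so it follows from the beta-min condition that $p_{\gs \setminus \gamma} \log G \ll \lambda_\gamma$ uniformly on $S^c$. It also holds, for bounded sizes, under the inequalities that are implicit in RAB's summation, namely $p_\gamma-p_\gs \geq q(|\gamma|-s)$ for $|\gamma|>s$ and $p_\gs-p_\gamma \leq q'(s-|\gamma|)$ for $|\gamma| \leq s$. The first gives $u_\gamma=0$, and the second gives $u_\gamma \log G \ll \lambda_\gamma$ by \eqref{eq:d4c}.

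\begin{thm}\label{thm:main}
Assume (D1), (D2) and (D4).
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item For all large $n$,
\begin{align}
E[\tp(S \mid y)] \leq \frac{2(s+1)}{p^{a-1}R^a} \times
\begin{cases}
(1-\sigma^2/\tau)^{-q/2} & \mbox{if } \tau>\sigma^2, \\
1 & \mbox{if } \tau \leq \sigma^2.
\end{cases}
\label{eq:sharp}
\end{align}
Consequently, if $\tau \leq \sigma^2$ or $q \ll \log\log G$, then for all large $n$ and all $\epsilon>0$,
\begin{align}
E[\tp(S \mid y)] \leq \frac{(s+1)(\bar{J}-s)\,[\log G^{q/2} + (c+1)\log p + \epsilon]}{p^{a(c+1)-1}\, G^{aq/2}} .
\label{eq:parti}
\end{align}
\item Assume also (D5). Fix $b \in (0,1)$, and suppose that either $b<\tau/\sigma^2$ or $\lup \gg \log R$. There is a constant $\delta>0$, depending only on $(\tau,\sigma^2,a,b)$, such that
\begin{align}
E[\tp(S^c \mid y)] \ll \frac{(s+1)\, J^{s+2}}{[e^{\delta\lup}\, p^c\, G^{q/2}]^b} + \frac{J^s}{e^{\delta\llo}} .
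\label{eq:partii}
\end{align}
\end{enumerate}
\end{thm}

The right side of \eqref{eq:partii} vanishes by \eqref{eq:d4b}--\eqref{eq:d4c}. If $q$ is bounded or $\tau \leq \sigma^2$, then $E[\tp(S \mid y)]$ vanishes by \eqref{eq:d4a} and \eqref{eq:sharp}, because $S$ is empty when $\bar{J}=s$. In these cases $\tp(\gs \mid y) \rightarrow 1$ in $L_1$.

\subsection{Comparison with the original statement}

We resolve the misprints in RAB's Theorem 4 as their proof does. The prior covariance is the one in their Section S10, which leads to \eqref{eq:post}. The first bound in their Part (i) refers to $\tau>\sigma^2$, and its logarithm is that of $(ng_L)^{q/2}$. The minima $\lup$ and $\llo$ run over $S^c$, as otherwise they would be zero. With this reading, \eqref{eq:parti} is their first bound when $a=1$ and their second when $a<1$.

In their Part (ii), $b$ is any fixed number below 1, and $\lambda_\gamma$ stands for the rescaled quantity introduced in their Section S11,
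$$
\ell_\gamma= \frac{\lambda_\gamma}{2\max\{\tau,\sigma^2\} \log\lambda_\gamma}.
$$
Their argument takes $\lambda_\gamma$ to be large, so we truncate the logarithm from below at 1. Define $\bar{\ell}$ and $\underline{\ell}$ from $\ell_\gamma$ in the same way as $\lup$ and $\llo$. Since $\ell_\gamma$ is at most a constant times $\lambda_\gamma$, (D4) for $(\bar{\ell},\underline{\ell})$ implies (D4) as stated above. Also $\ell_\gamma \leq \delta\lambda_\gamma + C_0$ for a constant $C_0$, so $\bar{\ell} \leq \delta\lup+C_0$ and $\underline{\ell} \leq \delta\llo+C_0$. The relation $\ll$ in \eqref{eq:partii} absorbs the factor $e^{C_0}$. Hence, for all large $n$,
\begin{align}
E[\tp(S^c \mid y)] \leq \frac{(s+1) J^{s+2}}{[e^{\bar{\ell}} p^c G^{q/2}]^b} + \frac{J^s}{e^{\underline{\ell}}}
+ \frac{J^s}{e^{(s+1)[\underline{\ell} - c\log p - (q'/2)\log G]}},
\label{eq:printed}
\end{align}
which is RAB's inequality. Its third term is not needed.

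Thus Theorem \ref{thm:main} restricts RAB's statement in exactly three ways: the condition on $q$ in \eqref{eq:parti}, Condition (D5), and the range of $b$. None of them has any effect for groups of a common bounded size and $\tau \geq \sigma^2$.

\section{Examples}\label{sec:examples}

We show that each restriction is needed, and so is the rescaling of $\lambda_\gamma$. These examples play no role in the proofs. Throughout $\psi(t)=t^2/2$ and $\phi=1$, so $\ty=y$ and $\tau=1$. We set $G=n$ and $c=0$, allow all models with at most $\bar{J}$ groups, and denote the standard basis of $\mathbb{R}^n$ by $e_1,\ldots,e_n$. Errors are $N(0,\sigma^2 I)$ unless otherwise stated. Conditions (D1), (D2) and (D4) hold in every example, the latter for both $\lambda_\gamma$ and $\ell_\gamma$.

\subsection{A growing spurious group}

Take $\mu=0$, $\sigma^2=1/2$ and a single group of size $q=\lceil 32\log\log n \rceil$, so that $s=0$ and $J=\bar{J}=1$. The odds of including the group are $O=n^{-q/2} e^{(1-1/n)X/4}$, where $X \sim \chi^2_q$. With probability tending to 1 we have $q/2 \leq X \leq 2q$, and then $n^{-q/2}e^{q/16} \leq O \leq 1$. For large $n$ this gives
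$$
E[\tp(S \mid y)]= E\left( \frac{O}{1+O} \right) \geq \frac{n^{-q/2} (\log n)^2}{4}.
$$
The right side of \eqref{eq:parti} is of order $n^{-q/2} \log n \log\log n$. Hence \eqref{eq:parti} can fail as soon as $q$ is of order $\log\log G$.

\subsection{Unequal group sizes}\label{ssec:unequal}

Take $h^2=\log\log n$, $\mu=\sqrt{n}(e_1+e_2)+he_3$, $\sigma^2=1/2$ and $\bar{J}=2$. The three groups are $(\mu,e_4,e_5)$, $e_1$ and $e_2$. Then $\gs=\{1\}$, $\llo=n+h^2$ and $\lup=\lambda_{\{2,3\}}=h^2$. The model $\{2,3\}$ has the same prior probability as $\gs$ and one parameter less. Its odds against $\gs$ are at least
$$
n^{1/2} \exp\{-(y_3^2+y_4^2+y_5^2)/2\} \geq n^{1/2} \exp\{-h^2-O_p(1)\},
$$
which diverges in probability. So $\tp(\gs \mid y) \rightarrow 0$, and by \eqref{eq:sharp} $E[\tp(S^c \mid y)] \rightarrow 1$, although the right side of \eqref{eq:printed} vanishes. Thus the term $u_\gamma \log G$ in (D5) cannot be omitted.

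\subsection{Equal but growing group sizes}

Take $s=q=\bar{J}=\lceil \log n \rceil^2$, $J=2s$ and $h^2=(\log n)^{7/2}$. Put $v_j=\sqrt{n}\,e_j$ for $j<2s$, and
$$
\mu=v_1+\cdots+v_s, \qquad v_{2s}=\mu-v_{s+1}-\cdots-v_{2s-1}+he_{2s}.
$$
Group $j$ consists of $v_j$ and $q-1$ extra basis vectors used nowhere else, so $\gs=\{1,\ldots,s\}$. The errors are independent $N(0,1/2)$ along the extra vectors of the groups in $\gamma'=\{s+1,\ldots,2s\}$, and zero in all other coordinates.

Any allowed $\gamma$ other than $\gs$ and $\gamma'$ omits some $i \leq s$ and some $j>s$. Its columns are orthogonal to $e_i$ if $j=2s$, and to $e_i+e_j$ otherwise, so $\lambda_\gamma \geq n/2$. Hence, for large $n$, $\llo=\lambda_{\gamma'}=h^2 sn/(sn+h^2)$, and (D4) holds. The models $\gamma'$ and $\gs$ have equal dimension and prior probability, and
$$
\|H_{\gamma'}y\|^2-\|H_\gs y\|^2= \|\varepsilon\|^2-\lambda_{\gamma'}= (1/2+o_p(1))(\log n)^4 .
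$$
Again $\tp(\gs \mid y) \rightarrow 0$, while $S$ is empty. Here all $u_\gamma$ are zero, so the term $p_{\gs \setminus \gamma}$ in (D5) cannot be omitted either.

\subsection{Over-dispersion}

In Section \ref{ssec:unequal} remove the columns $e_4$ and $e_5$, and set $\sigma^2=4$. All groups now have size 1, so (D5) holds. By \eqref{eq:post}, the posterior is proportional to
$$
w_\gamma= \binom{3}{|\gamma|}^{-1} n^{-|\gamma|/2} e^{-(1-1/n)D_\gamma/2},
$$
where $D_\gamma$ is the squared distance from $y_1e_1+y_2e_2+y_3e_3$ to the span of $Z_\gamma$. Consider the event
$$
\log n \leq (\varepsilon_1-\varepsilon_2)^2/2 \leq 2\log n, \qquad |\varepsilon_1+\varepsilon_2| \leq 1, \qquad |\varepsilon_3| \leq 1,
$$
which has probability $n^{-1/8+o(1)}$. On this event $D_{\{1\}} \geq \log n$, because $e_1-e_2$ is orthogonal to $\mu$. The other models with $|\gamma| \leq 1$ have $D_\gamma \geq n/2$ for large $n$. Thus $w_\gamma=O(1/n)$ for every allowed $\gamma$, whereas $D_{\{2,3\}} \leq (h+1)^2$ gives $w_{\{2,3\}} \geq n^{-1-o(1)}$. Therefore $E[\tp(S^c \mid y)] \geq n^{-1/8-o(1)}$. The right side of \eqref{eq:printed} is $O(n^{-b/2})$, so that inequality fails for every $b>1/4=\tau/\sigma^2$.

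\subsection{The scale of the signal}

Take $Z=(e_1,e_2)$ with two groups, $\bar{J}=1$, $\mu=\sqrt{n}\,e_1$ and $\sigma^2=1$. Then $\llo=n$ and $\lup=\infty$. The event $\max\{|y_1|,|y_2|\} \leq 1$ has probability $e^{-n/2+o(n)}$, and on it the empty model has posterior probability tending to 1. With $\lambda_\gamma$ in place of $\ell_\gamma$, the right side of \eqref{eq:printed} would be $O(e^{-n})$, which is too small.

\section{Discussion}\label{sec:discussion}

The proof depends on the ALA only through \eqref{eq:post}. Theorem \ref{thm:single} holds for any model prior, and for any normalized score of that form. It allows dependent errors, and the union of two allowed models need not have full rank. We have not optimized $\delta$. Nor do we claim that (D5) is necessary for each particular sequence of designs, only that neither term on its left side can be deleted. As in RAB's theorem, the dispersion is known and the errors are sub-Gaussian.

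\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Supplementary material}

Section \ref{sec:aux} contains the only probabilistic calculation. Sections \ref{sec:proof1} and \ref{sec:proof2} deduce the two theorems from it.

\section{Auxiliary result on sub-Gaussian random vectors}\label{sec:aux}

\begin{lemma}\label{lem:mgf}
Assume (D1). Let $W=\|H_\gamma \ty\|^2-\|H_\gs \ty\|^2$, $0<\theta<1/\sigma^2$ and $r=1-\theta\sigma^2$. Then
$$
E(e^{\theta W/2}) \leq r^{-p_{\gamma \setminus \gs}/2} \, e^{-\theta r\lambda_\gamma/2}.
$$
\end{lemma}

\begin{proof}
The matrices $P=H_{\gamma \cup \gs}-H_\gs$ and $Q=H_{\gamma \cup \gs}-H_\gamma$ are orthogonal projections, and $P$ has rank $d \leq p_{\gamma \setminus \gs}$. We have $P\mu=0$, and $m=Q\mu=(I-H_\gamma)\mu$ has $\|m\|^2=\lambda_\gamma$. Expanding $\|Q\ty-rm\|^2 \geq 0$ and using $m^TQ\ty=\lambda_\gamma+m^T\varepsilon$ gives
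\begin{align}
W= \|P\varepsilon\|^2-\|Q\ty\|^2 \leq \|P\varepsilon\|^2 - 2r\, m^T\varepsilon - r(2-r)\lambda_\gamma .
\label{eq:tangent}
\end{align}

Let $\xi \sim N(0,I_n)$ be independent of $\varepsilon$, so that $e^{\theta\|P\varepsilon\|^2/2}=E_\xi\, e^{\sqrt{\theta}(P\xi)^T\varepsilon}$. Put $w=\sqrt{\theta}\, r\, m$. By Tonelli's theorem, (D1) and $\theta\sigma^2=1-r$,
\begin{align*}
E\, e^{\theta\|P\varepsilon\|^2/2-\theta r\, m^T\varepsilon}
&= E_\xi E\, e^{\sqrt{\theta}(P\xi-w)^T\varepsilon}
\leq E_\xi\, e^{(1-r)\|P\xi-w\|^2/2} \\
&= r^{-d/2} \exp\left\{ \frac{1-r}{2} \left( \frac{\|Pw\|^2}{r} + \|w-Pw\|^2 \right) \right\} \\
&\leq r^{-d/2}\, e^{\theta r(1-r)\lambda_\gamma/2}.
\end{align*}
The second line is the moment generating function of a non-central $\chi^2_d$ variable. The third uses $r<1$ and $\|w\|^2=\theta r^2\lambda_\gamma$. Combining this with \eqref{eq:tangent} finishes the proof, since $r(1-r)-r(2-r)=-r$.
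\end{proof}

\section{Proof of Theorem \ref{thm:single}}\label{sec:proof1}

Let $\theta=\alpha(1-1/G)/\tau$. By \eqref{eq:idea} and \eqref{eq:post},
$$
\tp(\gamma \mid y) \leq \left( \frac{p(\gamma)}{p(\gs)} \, G^{-(p_\gamma-p_\gs)/2} \right)^{\alpha} e^{\theta W/2}.
$$
Apply Lemma \ref{lem:mgf}. Since $\alpha/(2\tau) \leq \theta \leq \alpha/\tau$, we have $r \geq K^{-2}$ and $\theta r/2 \geq \kappa$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof2}

If $\tau>\sigma^2$ take $\alpha=1$. Otherwise fix $\alpha \in (a,\tau/\sigma^2)$, and in Part (ii) choose it larger than $b$ whenever $b<\tau/\sigma^2$. Put
$$
z=KG^{-\alpha/2}, \qquad x=J^{1-\alpha}p^{-c\alpha}z^q=J^{1-\alpha}K^qR^{-\alpha}.
$$
Since $z \rightarrow 0$, we may assume that $G \geq 2$ and $z \leq 1$. By \eqref{eq:prior}, a model with $l$ groups has prior odds $\pi_l=p^{-c(l-s)}\binom{J}{s}/\binom{J}{l}$ against $\gs$. As $p_{\gamma \setminus \gs}=p_\gamma-p_\gs+p_{\gs \setminus \gamma}$, Theorem \ref{thm:single} reads
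\begin{align}
E[\tp(\gamma \mid y)] \leq \pi_{|\gamma|}^\alpha \, z^{p_\gamma-p_\gs} K^{p_{\gs \setminus \gamma}} e^{-\kappa\lambda_\gamma}.
\label{eq:base}
\end{align}
Also, since $R \geq G^{q/2}$ and $q \geq 1$, for any fixed $\rho<\alpha$,
\begin{align}
K^qR^{-\alpha} \leq \left( KG^{-(\alpha-\rho)/2} \right)^q R^{-\rho} \ll R^{-\rho}.
\label{eq:absorb}
\end{align}
Taking $\rho=a$ in the second case below, and using $J \leq p$, we get
\begin{align}
x=K^q/R \leq z \ \mbox{ if } \tau>\sigma^2, \qquad x \ll p^{1-a}R^{-a} \ \mbox{ if } \tau \leq \sigma^2.
\label{eq:x}
\end{align}

\subsection{Part (i)}

At most $N_k=\binom{J-s}{k} \leq J^k$ models add $k$ groups to $\gs$. Each has $p_\gamma-p_\gs \geq qk$, $p_{\gs \setminus \gamma}=0$, and prior odds
$$
\pi_{s+k}= p^{-ck}\binom{s+k}{k} \Big/ N_k \leq p^{-ck}(s+1)^k/N_k .
$$
By \eqref{eq:base},
$$
E[\tp(S \mid y)] \leq \sum_{k=1}^{J-s} N_k\, \pi_{s+k}^\alpha\, z^{qk} \leq \sum_{k \geq 1} [(s+1)x]^k .
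$$
The series is at most $2(s+1)x$ if $(s+1)x \leq 1/2$, and otherwise $2(s+1)x>1$. In both cases $E[\tp(S \mid y)] \leq 2(s+1)x$, and \eqref{eq:x} gives \eqref{eq:sharp}.

If $\bar{J}=s$ then $S$ is empty and \eqref{eq:parti} is trivial. Otherwise \eqref{eq:parti} follows from \eqref{eq:sharp}, because its bracket exceeds $(\log G)/2$. For large $n$ this is larger than 2, and it is larger than $2K^q$ when $q \ll \log\log G$.

\subsection{Part (ii)}

Let $\delta=\kappa/4$, and consider $\gamma \in S^c$ with $l$ groups. We have $p_\gamma-p_\gs \geq q(l-s)-u_\gamma$ and $1 \leq 1/z \leq G^{1/2}$, so $z^{p_\gamma-p_\gs} \leq z^{q(l-s)}G^{u_\gamma/2}$. Condition (D5), with $\eta=\kappa/\max\{1,2\log K\}$, gives a constant $A \geq 1$ such that $G^{u_\gamma/2}K^{p_{\gs \setminus \gamma}} \leq A^s e^{\kappa\lambda_\gamma/2}$. Hence, for all large $n$ and all such $\gamma$, \eqref{eq:base} yields
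\begin{align}
E[\tp(\gamma \mid y)] \leq A^s\, \pi_l^\alpha\, z^{q(l-s)}\, e^{-2\delta\lambda_\gamma}.
\label{eq:nonnested}
\end{align}
There are at most $\binom{J}{l}$ models of size $l$, and
\begin{align}
\binom{J}{l}\pi_l^\alpha= \binom{J}{l}^{1-\alpha}\binom{J}{s}^{\alpha} p^{-c\alpha(l-s)}.
\label{eq:count}
\end{align}

\subsubsection*{Models with more than $s$ groups}
These exist only if $\bar{J}>s$, in which case $x \leq 1/2$ for large $n$, by \eqref{eq:x} and \eqref{eq:d4a}. Use $\binom{J}{s+k} \leq \binom{J}{s}J^k$ in \eqref{eq:count}, and note that $A^s\binom{J}{s} \leq J^sA^s/s! \leq e^AJ^s$. The sum of \eqref{eq:nonnested} over these models is then at most
$$
A^s\binom{J}{s} e^{-2\delta\lup} \sum_{k \geq 1} x^k \leq 2e^A J^{s+1} K^qR^{-\alpha} e^{-2\delta\lup} \ll J^{s+1}R^{-b}e^{-\delta\lup}.
$$
If $b<\alpha$, the last step is \eqref{eq:absorb} with $\rho=b$. Otherwise $\lup \gg \log R$ by assumption, and it follows from \eqref{eq:absorb} with $\rho=0$ and $e^{-\delta\lup} \leq R^{-b}$. The right side is no larger than the first term in \eqref{eq:partii}.

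\subsubsection*{Models with at most $s$ groups}
These exist only if $s \geq 1$, so $J \geq 2$. Write $l=s-j$. By \eqref{eq:count}, $\binom{J}{l}\pi_l^\alpha z^{-qj} \leq J^sR^j$. Since $q \leq q'$, \eqref{eq:d4c} implies that $\llo \rightarrow \infty$ and $\log[(s+1)A^sR] \ll \llo$. In particular $Re^{-2\delta\llo} \leq 1$ for large $n$. The sum of \eqref{eq:nonnested} over these models is therefore at most
$$
A^sJ^s \sum_{j=0}^s \left( Re^{-2\delta\llo} \right)^{\max\{j,1\}} \leq (s+1)A^sR\, J^s e^{-2\delta\llo} \ll J^s e^{-\delta\llo},
$$
which is the second term in \eqref{eq:partii}. \qed

\end{document}
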